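\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\def\E{\mathbb E}
\def\one{\mathbf 1}
\def\LP{\mathrm{LP}}
\def\len{\mathrm{len}}
\def\lev{\mathrm{lev}}
\def\R{\mathcal R}

\begin{document}

\title{RELAY: A Constant-Factor Approximation Algorithm for Multi-View Data Association by Chromatic $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-view data association often ends with a clustering step. Observations embedded in a metric space must be grouped into $m$ items with a small sum of squared distances, and no two observations from one view may share an item. This problem is known as chromatic $k$-means. Earlier constant-factor algorithms take time exponential in $m$ or restrict the views. We present RELAY, a randomized polynomial-time algorithm whose cost is, with high probability, within an absolute constant of the optimum. The guarantee holds for every given $m$, any number of views of any sizes up to $m$, and every metric. Neither the distinctness constraint nor the bound on the number of items is relaxed. The proof also bounds the integrality gap of the natural linear program by a constant. The constant is very large, so the result is a theoretical one.
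\end{abstract}

\section{Introduction}

A robot that fuses several views must decide which observations come from the same item. The decision has to be \emph{cycle consistent}, so that it partitions the observations. It also has to be \emph{distinct}, so that each part contains at most one observation from each view.

The CLEAR algorithm \cite{clear} embeds the observations spectrally and clusters the embedded points. Its authors point out that $k$-means cannot be used here because it breaks distinctness. They fix $m$ pivots greedily and solve one assignment problem per view, with squared distances as costs. This yields a feasible answer, but gives no bound relative to the best choice of centers. The same optimization problem arises when landmarks are estimated from unlabeled measurements.

We show that $k$-means with the distinctness constraint has a polynomial-time constant-factor approximation. The difficulty is that the cost of a view is not local. Removing one center can displace a long chain of observations. With squared distances, several displacements along one chain also cost much more than the sum of their separate costs.

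\subsection{Related Work}

Ding and Xu \cite{dx1,dx2} introduced chromatic $k$-means and gave Euclidean approximation schemes that are exponential in the number of centers. Bandyapadhyay, Fomin and Simonov \cite{bfs} obtained the ratio $9+\varepsilon$ in general metrics, also in time exponential in that number.

Polynomial-time constant factors are known for special views. Singleton views give ordinary $k$-means; see \cite{byrka} for recent rounding algorithms. This case is already APX-hard \cite{acks}. Views that all contain exactly $m$ points give a multidimensional assignment problem \cite{km}, closely related to Wasserstein barycenters \cite{borg}. Views made of coincident points give a variant of fault-tolerant clustering, whose median version has a constant approximation \cite{ft}. For arbitrary views, the \emph{largest} distance can be approximated within a factor of 2 \cite{jia}. We know of no earlier polynomial-time constant factor for the sum of squares with arbitrary views.

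We borrow several tools: filtering \cite{cgts}, partitions from a random order and threshold \cite{ckr}, random pivots \cite{acn}, dependent rounding \cite{gkps}, maximum-entropy rounding \cite{as,sv}, and odd-cut duality \cite{ej}. Our relay lemma is a discrete relative of the comparison between quadratic transport and the $\dot H^{-1}$ norm \cite{peyre}.

\subsection{Contributions}

\begin{enumerate}
\item We give a randomized constant-factor approximation for chromatic $k$-means in arbitrary metrics, for a given number of centers (Theorem~\ref{thm}).
\item We patch the views together to decompose a fractional solution into transfers for which, in total, the views can pay (Proposition~\ref{prop:price}).
\item We control overlapping displacement chains by symmetrizing a maximum-entropy rounding and routing the resulting random signs electrically (Proposition~\ref{prop:grid}).
\item We round half-integral solutions with constant expected loss for every view (Lemma~\ref{lem:half}).
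\end{enumerate}

\subsection*{Outline}
Sections~\ref{sec:not} and \ref{sec:prob} give the notation and the problem. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:ex} illustrates its main idea. Section~\ref{sec:th} states the guarantee for each step, and Section~\ref{sec:app} gives applications. Proofs of the lemmas and propositions are in the Appendix.

\section{Notation and Definitions}\label{sec:not}

All constants hidden by $O(\cdot)$ are absolute. Vectors are indexed by a finite set $X$ with metric $d$, and $\one_x$ is a unit mass at $x$.

\subsection{Transport}
For $\mu,\nu\ge0$, let $W(\mu,\nu)$ be the least cost of transporting all of $\mu$ into part of $\nu$, at cost $d^2$ per unit. Composing plans shows that $\sqrt W$ satisfies the triangle inequality.

The \emph{path metric} $D$ is the shortest-path metric of the complete graph on $X$ with edge costs $d^2$. Unless $d$ is named, distances, balls and Lipschitz constants refer to $D$. The ball $B(x,r)$ is open, and ``within $r$'' refers to the closed ball. A flow $F$ has net outflow $\partial F$ and length $\len(F)=\sum|F_{xx'}|D(x,x')$.

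\subsection{Flat Norms}
For a 1-Lipschitz function $h\ge0$, define
\begin{align*}
\|u\|_h&=\min_{u=\partial G+q}\ \len(G)+\langle h,|q|\rangle=\max_{|\phi|\le h}\langle\phi,u\rangle,\\
\|u\|^+_h&=\min_{u=\partial G+q}\ \len(G)+\langle h,q_+\rangle=\max_{0\le\phi\le h}\langle\phi,u\rangle,
\end{align*}
where $\phi$ is 1-Lipschitz. The equalities are minimum-cost flow duality. For integral $u$, the minimizers can be taken integral. We have $\|u\|_h\le\|u\|_h^++\|-u\|_h^+$, and $\|u\|^+_h\le\|u\|^+_{\alpha h}/\alpha$ for $0<\alpha\le1$. A vector $\mu\ge0$ is \emph{$h$-sparse} if $\mu(B(x,h(x)))\le1/4$ for every $x$.

\section{Problem Formulation}\label{sec:prob}

There are $n$ views. View $i$ is a multiset $S_i$ of $m_i$ points, identified with an integral vector. The universe size $m\ge\max_i m_i$ is given, and squared distances are rational.

\begin{problem}\label{prob}
Find a multiset $Y$ of $m$ centers that minimizes $\sum_iW(S_i,Y)$.
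\end{problem}

Centers may coincide. An integral optimal plan for view $i$ is a lifting permutation $P^i$. The associations $P^i_j=P^iP^{j\top}$ are then cycle consistent and distinct.

Moving each center to the nearest observation assigned to it multiplies the cost by at most 4. We therefore use the linear program
\begin{equation}\label{lp}
\LP=\min\Big\{\sum_iW(S_i,y):\ y\ge0,\ \sum_xy(x)=m\Big\}
\end{equation}
over the observed points. Its value is at most four times the optimum, even if centers may lie anywhere in an ambient metric space.

\begin{theorem}\label{thm}
There is an absolute constant $C$ and a randomized polynomial-time algorithm that always returns a feasible solution of Problem~\ref{prob}, whose cost is at most $C\cdot\LP$ with probability at least $1/2$.
\end{theorem}

Keeping the best of several runs makes the failure probability exponentially small.

\section{The RELAY Algorithm}\label{sec:alg}

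We use $\eta=1/16$, $\kappa=1/64$, $\epsilon=10^{-4}$ and $c=10^{-6}$. The constant $\delta$ is a small power of $1/2$, fixed in the proof of Proposition~\ref{prop:grid}.

\medskip\noindent$\bullet$ \textbf{Step 1 (relax and filter).}
Solve \eqref{lp}. If $\LP=0$, pad $\lfloor y\rfloor$ to $m$ centers and go to Step 6.

The \emph{$\vartheta$-filter} is the following operation in the metric $d$. Let $r(x)$ be the least radius within which $x$ has $y$-mass at least $\vartheta$. Scan the points by increasing $r$, keeping $x$ unless a kept point lies within $4r(x)$. Move everything to its nearest kept point.

Apply the $\frac12$-filter to $y$ and to the views. Add a dummy point of mass 1 whose $d$-distance to every point is the diameter of the input. Let $X$ consist of the kept points and the dummy. Optimal plans give
\[
y=S_i+\sigma_i+\partial F_i,\qquad \len(F_i)\le W(S_i,y).
\]
The \emph{slack} $\sigma_i\ge0$ has mass at least 1. Let $\tau_i(x)$ be the least radius within which $x$ has $\sigma_i$-mass greater than $\eta$. This function is 1-Lipschitz.

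\medskip\noindent$\bullet$ \textbf{Step 2 (patch the views).}
Let $K=\lfloor\log_2n\rfloor+1$ and $w_l=2^{K-l}$. For $1\le l\le K$, let $h_l(x)$ be the $w_l$-th largest of the values $\tau_i(x)$. Put $h_0=0$ and $h_{K+1}=h_K$. Where $h_l>0$, define
\[
g_i=\min\{\tau_i/h_l,\ h_{l+1}/\tau_i\}.
\]
Draw $\theta$ uniformly from $[1/4,1/2]$ and order the views at random. Label each $x$ with $h_l(x)>0$ by the first view with $g_i(x)\ge\theta$. Let $X_i$ be the set labeled $i$, and put
\[
A_l=\sum_iS_i|_{X_i},\qquad \mu=\sum_i\sigma_i|_{X_i}.
\]
Obtain $\mu_l$ by deleting from $\mu$ every ball $B(x,\epsilon h_l(x))$ of $\mu$-mass greater than $1/4$. Thus $A_l$ is integral and $\mu_l$ is $\epsilon h_l$-sparse.

\medskip\noindent$\bullet$ \textbf{Step 3 (extract dipoles).}
Put $A_0=\mu_0=0$. Take decompositions that are optimal for $\|\cdot\|_{h_l}$:
\[
y-A_l-\mu_l=\partial G_l+q_l,\qquad A_{l+1}-A_l=\partial J_l+\Delta_l\quad(l<K),
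\]
with $G_0=0$ and with $J_l,\Delta_l$ integral.

Stack copies of $X$ as floors $0,\dots,K$, and give $(x,l)$ the \emph{height} $h_l(x)$. Supply $y$ on floor 0. On floor $l<K$, run the flow $J_l+G_{l+1}-G_l$ and absorb the signed amount $\Delta_l$. Send $\mu_{l+1}$ up to the next floor on \emph{sparse} vertical arcs, and send the signed amount $q_{l+1}$ on \emph{ordinary} vertical arcs. Flow is conserved. On floor $K$, route what arrives to one vertex, which absorbs its integral total.

Sources and sinks are called \emph{terminals}. All of them are integral except the supplies of $y$. Decompose the flow into paths, called \emph{dipoles}, and discard cycles. A dipole has a positive \emph{end} at its source and a negative end at its sink. An end $e$ has a position $x_e$, a height $b_e$ and a mass $\omega_e$. Let $L_e$ be the largest of the two heights of its dipole and the distance between the two positions.

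\medskip\noindent$\bullet$ \textbf{Step 4 (round to a grid).}
Let $s_t=1000^ts_0$ for $t\in\mathbb Z$, where $ns_1\sum_e\omega_e=\LP$. Let $\lev(r)$ be the least $t\ge1$ with $r\le cs_{t-4}$. End $e$ is \emph{alive} at levels $\lev(b_e),\dots,\lev(L_e)$.

We group the alive ends of each sign, level by level. The \emph{pieces} at level $t$ are the terminals whose ends become alive at $t$, and the nonempty sets of survivors of the groups at level $t-1$. Pieces inherit their locations.
\begin{itemize}
\item \emph{Negative pieces.} Repeatedly choose a remaining piece as a \emph{pivot}, with probability proportional to its mass. Group it with all remaining pieces within $s_t$.
\item \emph{Positive pieces.} While the remaining pieces within $s_t/10$ of some remaining piece have mass at least $\kappa$, make that piece a pivot. Those pieces form its \emph{packet}. All remaining pieces within $s_t$ form its \emph{heavy} group. Each piece left at the end is a \emph{light} group by itself.
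\end{itemize}
Packets, heavy groups and negative groups are located at their pivots.

Build a network on the terminals, packets and groups. Each piece gives a \emph{link} from its terminal or previous group to its packet, if it has one, and otherwise to its group. Negative links are directed the opposite way. A \emph{trunk} joins each packet to its group. Each dipole gives a \emph{bridge} from its last positive group to its last negative group. Every arc carries the mass of the corresponding ends, and a root feeds the supplies of $y$.

Call an arc \emph{fractional} if its value is not a multiple of $\delta$. While fractional bridges form an undirected cycle, push flow around it in a random direction, with mean zero, until one of them stops being fractional. The remaining fractional bridges form a forest.

Finally, consider the flows obtained by rounding every arc to an adjacent multiple of $\delta$, with the integral terminals and the total supply fixed. Sample one from the maximum-entropy distribution whose mean is the current flow. Let $y'$ be its supply vector.

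\medskip\noindent$\bullet$ \textbf{Step 5 (halve).}
Delete the dummy from $y'$. Double the grid size $\log_2(1/\delta)$ times, as follows. Scale the current vector to be half-integral and apply the $1$-filter to it. Recompute $D$ on the kept points. Let $T$ be the multiset of half-units.

Find a cheapest edge set, for costs $d^2$, whose odd-degree vertices are the locations of odd multiplicity. It is a forest. Split it into edge-disjoint paths that pair these locations, and pair all other half-units in place. This gives a minimum $D$-cost perfect matching $M^*$ of $T$.

By the Edmonds--Johnson theorem \cite{ej}, \cite[Ch.~29]{sch}, we can compute weights $z_B>0$ on a laminar family of odd subsets of $T$ such that
\begin{equation}\label{ej}
\sum_{B\text{ separates }u,v}z_B\le D(u,v)\quad(u,v\in T),
\end{equation}
with equality on $M^*$, and such that each $B$ separates exactly one pair of $M^*$. For $uv\in M^*$, let $r_u$ be the weight of the sets that contain $u$ but not $v$. Place one center at a random vertex of the path of $uv$, at expected distance $r_u$ from $u$ along the path. Its expected distance from $v$ is then $r_v$. Undo the scaling.

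\medskip\noindent$\bullet$ \textbf{Step 6 (assign).}
Match each original view optimally to the resulting $m$ centers.

\section{Numerical Example}\label{sec:ex}

\begin{example}
Let $X$ be a long interval of integers. Take the view $S=\{1,\dots,N\}$ and the centers $Y=S+k$. Transport in the path metric costs $N|k|$, whereas $W(S,Y)=Nk^2$. For $N=100$ and $k=10$, these are $1{,}000$ and $10{,}000$. So a rounding that is good for $D$ can be poor for $d^2$.

Suppose instead that $k$ is a sum of ten independent signs. Then $\E W(S,Y)=1{,}000$, which is the total path length of the ten separate shifts. Steps 2 and 3 make the total path length small. Step 4 supplies the independent signs.
\end{example}

\section{Theoretical Justifications}\label{sec:th}

\subsection{Step 1: Filtering}

\begin{lemma}\label{lem:filter}
Suppose that $\vartheta=1/2$, or that $\vartheta=1$ and $y$ is half-integral. Let the filter turn $y$ and an integral view $S$ into $\bar y$ and $\bar S$. Then $\bar y\ge\vartheta$ on the kept points, and $W(S,\bar S)+W(\bar S,\bar y)=O(W(S,y))$.
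\end{lemma}

In particular, $\sum_i\len(F_i)=O(\LP)$.

\subsection{Step 2: Patching}

Sparse mass is of little help to an integral demand.

\begin{lemma}\label{lem:int}
If $u$ is integral and $\mu$ is $h$-sparse, then $\|u\|_h^+\le14\|u-\mu\|_h^+$.
\end{lemma}

\begin{lemma}\label{lem:patch}
Let $\beta_l=\|y-A_l-\mu_l\|_{h_l}$. Then $\E\sum_lw_l\beta_l=O(\LP)$.
\end{lemma}

\subsection{Step 3: Pricing the Dipoles}

In the analysis, ends and slack may be subdivided freely.

\begin{prop}\label{prop:price}
There are prices $P_j(e)\ge0$ with $\E\sum_j\sum_e\omega_eP_j(e)=O(\LP)$ such that, for each view $j$, every end $e$ is of one of three kinds:
\begin{itemize}
\item \emph{short}: $L_e\le P_j(e)$;
\item \emph{sheltered}: $c\tau_j(x_e)\le\max\{P_j(e),b_e\}$;
\item \emph{matched}: $e$ is positive and has its own portion of $\sigma_j$, of mass $\omega_e$, within $P_j(e)$ of $x_e$.
\end{itemize}
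\end{prop}

\subsection{Step 4: Relays and Random Signs}

Let each vertex divide at most one unit of capacity among its edges. Let $u_a$ be the total capacity that edge $a$ receives, and let $d_a$ be its $d$-length. The \emph{relay cost} of a flow is
\[
\R(F)=\min_u\sum_ad_a^2\,(u_a+F_a^2/u_a),
\]
with $0/0=0$. It is convex, and $\R(F+F')\le2\R(F)+2\R(F')$. If $F$ lives on a forest and $|F_a|\le1$, then $\R(F)\le2\sum_a|F_a|d_a^2$, because each child can give capacity $|F_a|$ to its parent edge.

\begin{lemma}\label{lem:relay}
If $\mu\ge0$, $\nu\ge1/2$ on $X$, and $\mu-\nu\le\partial F$, then $W(\mu,\nu)=O(\R(F))$.
\end{lemma}

\begin{lemma}\label{lem:signs}
For any list of pairs $(x_k,x_k')$, there are unit flows $H_k$ from $x_k$ to $x_k'$ such that independent uniform signs $\xi_k$ satisfy
$\E\R(\sum_k\xi_kH_k)\le3\sum_kD(x_k,x_k')$.
\end{lemma}

\begin{prop}\label{prop:grid}
Step 4 satisfies $\E\sum_jW(S_j,y')=O(\LP)$.
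\end{prop}

\subsection{Step 5: Halving}

\begin{lemma}\label{lem:half}
One halving round turns a half-integral $y$ of integral total mass into an integral $Y$ of the same mass, with $\E W(S,Y)=O(W(S,y))$ for every integral view $S$.
\end{lemma}

\subsection{Computational Complexity}

The number of levels is polynomial in the input length. Apart from the sampling in Step 4, the algorithm uses only linear programs, flows, matchings and greedy scans.

\begin{lemma}\label{lem:sample}
The maximum-entropy distribution in Step 4 can be sampled in polynomial time within total variation distance $1/4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
First assume exact sampling. The dummy keeps mass 1 in Step 4. Deleting it increases no cost, since mass sent there can go to unused real mass instead. The views remain integral under the scalings of Step 5. Lemma~\ref{lem:filter}, Proposition~\ref{prop:grid} and a constant number of applications of Lemma~\ref{lem:half} bound the expected cost by $C_0\LP$ for a constant $C_0$. The cost is therefore at most $4C_0\LP$ with probability at least $3/4$. Approximate sampling lowers this probability by at most $1/4$.
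\end{proof}

\section{Applications}\label{sec:app}

Applied to the rows of CLEAR's embedding, Theorem~\ref{thm} approximates the projection objective of \cite{clear} over all choices of $m$ centers. It also covers the objectives $\sum d^p$ for fixed $0<p\le2$, because $d^{p/2}$ is a metric.

The theorem limits false merges in clique-centric applications such as map fusion. Suppose that the $m$ true items are at mutual $d$-distance at least $\Delta$, and that the total squared measurement error is $N$. Discard each observation whose distances to its true item and to its computed center sum to at least $\Delta/2$. In a successful run, only $O(N/\Delta^2)$ observations are discarded. By the triangle inequality, no remaining clique contains two different items.

\section{Conclusion}

For a given universe size, least-squares multi-view association has a polynomial-time constant-factor approximation in every metric. We have not optimized the constant or implemented the algorithm. A practical algorithm with a small ratio remains open. So does the case of exponents above 2, where random signs no longer offset the overlap of chains.

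\appendix

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:filter}}]
Kept points $z,z'$ satisfy $d(z,z')>4\max\{r(z),r(z')\}$. So each kept $z$ receives all the mass within $d$-distance $r(z)$. Every point $x$ moves by at most $4r(x)$.

An observation $o$ of fractional cost $C_o$ has $r(o)^2\le2C_o$. For $\vartheta=1/2$ this is Markov's inequality. For $\vartheta=1$, take a half-integral optimal plan. Since $r(x)\le r(o)+d(o,x)$, both $o$ and the mass serving it move at cost $O(C_o)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:int}}]
Put $g=h/10$. In an integral optimum for $\|u\|_g^+$, each unit $p$ of $u_+$ is matched to its own unit $q$ of $u_-$ at cost $D(p,q)$, or exits at cost $g(p)$. A feasible $\phi$ is optimal exactly when $\phi(p)-\phi(q)=D(p,q)$ on matched pairs, $\phi=g$ at exits, and $\phi=0$ at unmatched units of $u_-$. Choose an optimal $\phi$ with the least sum.

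Allow an ascent $z\to z'$ when $\phi(z')=\phi(z)+D(z,z')$, and a descent $p\to q$ along a matched pair. From any $x$ with $\phi(x)>0$, one can reach a zero of $\phi$ or an exit. Otherwise, lowering $\phi$ slightly on the reachable set would preserve optimality.

Take a simple such path, counting a final exit as a descent to zero. Let its descents start at $p_1,p_2,\dots$, with cumulative costs $C_1,C_2,\dots$ and total $C_*$. Then $\phi\le C_*$ along the path. Put $\rho_x=\min\{C_*,g(x)\}\ge\phi(x)$. Up to the first index with $C_a\ge\rho_x$,
\[
D(x,p_a)\le2C_{a-1}+\phi(p_a)\le3\rho_x+D(x,p_a)/10 .
\]
Hence the units within $4\rho_x$ of $x$ have total cost at least $\rho_x$.

Select disjoint balls of this form greedily, largest first. Their centers $z$ satisfy $\sum_z\rho_z\le\|u\|_g^+$. Every $x$ with $\phi(x)>0$ lies within $8\rho_z<h(z)$ of a selected $z$ with $\rho_z\ge\phi(x)$. Sparsity gives $\langle\phi,\mu\rangle\le\frac14\|u\|_g^+$. Therefore $\|u-\mu\|_h^+\ge\frac34\|u\|_g^+\ge\frac3{40}\|u\|_h^+$.
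\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:patch}}]
Fix $l\ge1$ and write $h=h_l$. Points with $h=0$ cost nothing. Elsewhere, let $N(x)$ and $N^+(x)$ count the views with $g_i(x)\ge2/3$ and with $g_i(x)\ge1/5$. Summing over ordered pairs with $h(x)>0$, define
\[
\Xi_l=\sum_i\sum_{(x,x')}|F_{i,xx'}|\,D(x,x')\,\frac{[g_i(x)\ge1/8]}{N(x)} .
\]
We show that $\E\beta_l=O(\Xi_l)$ and then sum over $l$.

\emph{Cut edges.} Call $x'$ \emph{close} to $x$ if $D(x,x')\le h(x)/1000$. If also $g_i\ge1/8$ at either point, then $g_i(x')/g_i(x)$ differs from 1 by at most $\alpha=10D(x,x')/h(x)\le0.01$.

Point $x$ has label $i$ with probability at most $1/N(x)$, and only if $g_i(x)\ge1/4$. Suppose it does, and a close $x'$ does not. Then either $g_i(x)\le\theta+\alpha$, or $i$ is not first among the views with $g_{i'}(x)\ge\theta-\alpha$. Let $M(\theta)$ count the views with $g_{i'}(x)\ge\theta$. The probability of this event is at most
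\begin{equation}\label{cut}
\frac{4\alpha}{N(x)}+4\int_{1/4}^{1/2}\Big(\frac1{M(\theta)}-\frac1{M(\theta-\alpha)}\Big)d\theta\le\frac{8\alpha}{N(x)} .
\end{equation}
To bound $\|(\partial F_i)|_{X_i}\|_h$, keep the edges inside $X_i$ and pay $h(x)$ per unit on edges leaving it at $x$. Use \eqref{cut} when $D(x,x')\le\epsilon h(x)$, and use $h(x)\le D(x,x')/\epsilon$ otherwise. This gives
\begin{equation}\label{first}
\E\|y-A_l-\mu\|_h\le\E\sum_i\|(\partial F_i)|_{X_i}\|_h=O(\Xi_l).
\end{equation}

\emph{Deleted mass.} Among the deleted balls, select disjoint ones $B(z,r_z)$ greedily, largest first, where $r_z=\epsilon h(z)$. Put $\psi(x)=\max_z(4r_z-D(x,z))_+$. On the deleted set, $\psi\ge\epsilon h/2$. It thus suffices to bound $\langle\psi,\mu\rangle$. Note that $\langle\psi,\mu\rangle\ge\frac34\sum_zr_z$.

Draw $\rho$ uniformly from $[4,5]$. Put $x$ in the cell of the first $z$ with $D(x,z)<\rho r_z$, if there is one. The cells cover the support of $\psi$. For each $z$, draw a view $i_z$ uniformly among those with $g_i(z)\ge1/6$. Let $A'$ and $\mu'$ equal $S_{i_z}$ and $\sigma_{i_z}$ on the cell of $z$, and zero outside the cells. On that cell, $\psi\le5r_z$ and $\mu'$ has mass at most $\eta$. Hence $\langle\psi,\mu'\rangle\le\frac12\langle\psi,\mu\rangle$.

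For each $i$, put $u_i=(A'-S_i)|_{X_i}$ and $v_i=(\partial F_i-(y-A'-\mu'))|_{X_i}$. Then
\[
u_i-\sigma_i|_{X_i}=v_i-\mu'|_{X_i}.
\]
The vector $\sigma_i|_{X_i}$ is $\psi$-sparse, since $\psi\le5\epsilon h$ and $\tau_i\ge h/4$ on $X_i$. Lemma~\ref{lem:int} gives $\langle\psi,u_i\rangle\le14\|v_i\|_\psi$. Summing over $i$,
\[
\tfrac12\langle\psi,\mu\rangle\le\langle\psi,\mu-\mu'\rangle\le15\sum_i\|v_i\|_\psi .
\]

The terms $\partial F_i$ are covered by \eqref{first}. It remains to cut the flows $F_{i_z}$ at the boundaries of cells and of label sets. Consider an edge with $D(x,x')\le\epsilon h(x)$. By \eqref{cut}, its labels differ with probability $O(\alpha N^+(x)/N(x))$.

Every center $z$ whose sphere can cut the edge has its selected ball among the points close to $x$. These balls are disjoint and have $\mu$-mass above $1/4$, while each label contributes at most $\eta$ to the close points. So there are no more such centers than labels at close points. The expected number of these labels is at most $N^+(x)/N(x)$. Indeed, each such label has $g_i(x)\ge1/5$ and must precede every other view counted by $N(x)$. Each center cuts the edge with probability $O(\alpha)$. Thus the cells also differ with probability $O(\alpha N^+(x)/N(x))$.

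Given the labels and cells, the cell of $x$ draws view $i$ with probability at most $[g_i(x)\ge1/8]/N^+(x)$. The factors $N^+(x)$ cancel. Longer edges are treated as before. Hence $\E\sum_i\|v_i\|_\psi=O(\Xi_l)$, and $\E\beta_l=O(\Xi_l)$.

\emph{Summation.} Fix $i$ and $x$. A floor with $g_i(x)\ge1/8$ has $h_l\le8\tau_i$ and $h_{l+1}\ge\tau_i/8$. At most one such floor has $h_l<\tau_i/8$, and it has $w_l/N\le2$. Split the others into $O(1)$ bands in which $h_l$ varies by a factor of at most $3/2$. Let $l_*$ be the lowest floor of a band. On floor $l$ of that band, the views ranked from $\lceil w_l/2\rceil$ to $w_{l_*}$ all count toward $N$, so $N\ge w_{l_*}/2$. Each band therefore contributes at most 4 to $\sum_lw_l/N$. We conclude that $\sum_lw_l\Xi_l=O(\sum_i\len(F_i))=O(\LP)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:price}}]
Both $\mu_l$ and $\mu_{l+1}$ are $\epsilon h_l$-sparse. Applying Lemma~\ref{lem:int} with each sign gives $\|A_{l+1}-A_l\|_{h_l}=O(\beta_l+\beta_{l+1})$.

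Call $(x,l)$ \emph{inside} for view $j$ if $h_l(x)<\tau_j(x)$. This holds for fewer than $w_l$ views, and for none on floor $K$. Charge view $j$, per unit of flow:
\begin{itemize}
\item the length of each horizontal arc with an inside endpoint;
\item the upper height of each ordinary vertical arc whose lower endpoint is inside;
\item the height of each inside terminal.
\end{itemize}
The charges to all views total $O(\sum_lw_l\beta_l)$. Fix $j$ and put $g=c\tau_j$. Let $Q_e$ be the charge along the dipole of $e$, and let $\Gamma_j=\len(F_j)+\sum_e\omega_eQ_e$. By Lemma~\ref{lem:patch}, $\E\sum_j\Gamma_j=O(\LP)$.

At price $Q_e$, an end is short or sheltered unless $L_e>Q_e$ and $\max\{Q_e,b_e\}<g(x_e)$. Call such an end \emph{free}.

Walk along the dipole from a free end. Until the walk reaches height $\tau_j(x_e)/2$, it stays inside and within $g(x_e)$ of $x_e$, by induction on its arcs. It must reach that height, since otherwise the whole dipole is inside and $L_e\le Q_e$. A horizontal arc raises the height by at most its charge. An ordinary vertical arc raises it to at most its charge. So the walk must climb a sparse arc. These arcs point upward, and hence every free end is positive.

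Let $\mu^*$ be the mass vector of the free ends. We claim that it is $g$-sparse. Fix $x$ with $\tau=\tau_j(x)>0$, and let $l$ be the first floor with $h_l(x)\ge\tau/4$. Walks from free ends in $B(x,c\tau)$ stay in $B(x,3c\tau)$ until they reach the height above. They start below floor $l$ and must enter it. An ordinary arc into that floor would cost more than $Q_e$, so they enter by a sparse arc. Their total mass is at most $\mu_l(B(x,3c\tau))\le1/4$, because $3c\le\epsilon/4$.

Call an end \emph{low} if $b_e\le g(x_e)$, and let $V$ be the signed sum of the low ends. It contains the supplies of $y$ and whole integral terminals, so $A=y-V$ is integral. Moreover, $\|V-\mu^*\|_g=O(\Gamma_j)$, for the following reasons. A low end that is neither free nor short has $g(x_e)\le Q_e$. Two low ends of a short dipole cancel at cost at most $Q_e$. If only one end of a short dipole is low, then $g(x_e)\le2L_e\le2Q_e$.

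Thus $S_j-A-\mu^*=-\sigma_j+v$ with $\|v\|_g=O(\Gamma_j)$. Lemma~\ref{lem:int} gives $\|S_j-A\|_g^+=O(\Gamma_j)$, and so $\|\mu^*-\sigma_j\|_g^+=O(\Gamma_j)$. An optimum for this last norm either matches a free end to slack or lets it exit at cost $g(x_e)$. Use these costs as the prices of the free ends.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:relay}}]
From a path decomposition of $F$, keep paths that carry $(\mu-\nu)_+$ into $(\mu-\nu)_-$. Take optimal capacities and put $p_a=\min\{1,u_a/|F_a|\}$. Cut each path into consecutive blocks with $1\le\sum p_a<2$, and a remainder with $\sum p_a<1$. By Cauchy--Schwarz, each block or remainder satisfies $(\sum d_a)^2\le2\sum d_a^2/p_a$.

In each block, choose an edge with probability proportional to $p_a$. Then choose one of its endpoints as a \emph{relay}, in proportion to the capacity it gave. Replace the path by hops between successive relays. The expected relay mass $\rho$ is at most 1 at every vertex, and the expected squared hop lengths total at most $8\R(F)$. Hence $W(\mu+\rho,\nu+\rho)\le8\R(F)$. Since $\rho\le2\nu$, also $W(\mu+2\nu,3\nu)\le8\R(F)$.

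Put $\nu_k=(2/3)^k\nu+(1-(2/3)^k)\mu$. Then $W(\nu_{k+1},\nu_k)\le\frac83(2/3)^k\R(F)$. Sum the square roots and let $k\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:signs}}]
Choose a shortest path for each pair. Keep only the edges used, and let $n_a\ge1$ count the paths through $a$. Put $Z=\sum_an_ad_a^2=\sum_kD(x_k,x_k')$ and $M_v=\sum_{a\ni v}n_ad_a^2$. Let $M_a$ be the smaller value of $M_v$ at the endpoints of $a$. Let that endpoint give capacity $u_a=n_ad_a^2/M_a$. This is feasible, and $\sum_au_ad_a^2\le Z$.

Give $a$ the resistance $d_a^2/u_a=M_a/n_a$, and let $H_k$ be the unit electrical flow. Effective resistance $R$ is a metric. By Kirchhoff's theorem, edge $a$ lies in the conductance-weighted random spanning tree $\mathcal T$ of its component with probability $R(a)n_a/M_a$ \cite{lp}. The expected energy is therefore
\[
\sum_kR(x_k,x_k')\le\sum_an_aR(a)=\E\sum_{a\in\mathcal T}M_a\le\sum_vM_v=2Z,
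\]
where the last inequality charges each tree edge to its child.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:grid}}]
Condition on Steps 2 and 3. Fix a view and drop its index. Put $\Gamma=\sum_e\omega_e(P(e)+s_1)$. By Proposition~\ref{prop:price}, the choice of $s_1$ and the triangle inequality, it suffices to prove
\begin{equation}\label{goal}
\E W(y-\sigma,y')=O(\Gamma).
\end{equation}
We use four properties of the grouping.
\begin{itemize}
\item[(G1)] The ends of a level-$t$ piece are within $2s_{t-1}$ of its location. A link between levels $t-1$ and $t$ has length at most $s_t$. A bridge at level $t$ has length at most $3s_t$.
\item[(G2)] Pivots of one sign at level $t$ are more than $s_t$ apart. No light group of that level is within $s_t$ of a heavy pivot.
\item[(G3)] The ends that are light at level $t$ have mass less than $\kappa$ in any ball of radius $s_t/25$.
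\item[(G4)] The expected mass of the group whose pivot is a given negative piece, counted as zero if there is none, equals the mass of the piece.
\end{itemize}
The first three follow directly from the rules. For (G4), consider two remaining pieces within $s_t$ of each other. At each draw, the expected mass that the first captures from the second equals the expected mass that the second captures from the first. Each piece is captured exactly once.

\medskip\emph{(a) Funded and anchored groups.}
Call $e$ \emph{paid} at levels $1,\dots,\lev(P(e))$. Let $p_t$ be the mass of the ends paid at level $t$ in this original sense. Then $\sum_ts_tp_t=O(\Gamma)$. An end that is alive and unpaid at level $t$ is matched to slack within $s_{t-4}$, or has $\tau(x_e)\le s_{t-4}$.

Process the levels downward. At level $t$, call a heavy or negative group \emph{funded} if mass at least $\kappa/2$ lies within $s_t/8$ of its pivot, counting the ends paid at level $t$ and the slack matched to such ends. Then, whenever a funded heavy group becomes light at level $t+1$, declare its survivors paid at all levels up to $t$.

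Let $N_t$ count the funded groups. By (G2), a paid end counts toward at most four of them. Thus $\frac\kappa2N_t\le4p_t+4\kappa\sum_{t'>t}N_{t'}$. Multiplying by $s_t$ and summing gives $\sum_ts_tN_t=O(\Gamma)$. So the new declarations also cost $O(\Gamma)$.

Also call a negative group funded if all ends of its pivot piece were originally paid at its level. By (G4), these groups have expected total mass at most $p_t$. All other heavy or negative groups are \emph{anchored}.

\medskip\emph{(b) Slack for light ends.}
A \emph{run} is a maximal chain of light groups. It has a single location. It starts from a heavy group or from a supply of $y$, since other terminals have mass at least 1. A run is \emph{plain} unless it starts from an anchored group. By (a), an end is paid throughout all its plain runs except possibly the last.

Call an end \emph{exposed} if it is unpaid at some level of its last plain run. Let $t_1$ be the first such level, and let $t_2$ be its last level in that run. It is paid at level $t_1-1$.

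We give every exposed end its own slack. Split all slack and all matched ends into \emph{protected} and \emph{unprotected} halves. Process the levels upward, maintaining two conditions. An exposed end without slack has $\tau\le2s_{t_1-4}$, and an exposed end with slack is within $2s_{t_1-4}$ of it.

At level $t$, consider an end with $t_1=t$ and no slack. Unprotected slack of mass above $\eta/2=2\kappa$ lies within $2s_{t-4}$ of it. By (G3), this end and the holders of that slack with $t_1\le t\le t_2$ have total mass below $\kappa$. So it can take slack without displacing those holders. A displaced holder with $t_1>t$ satisfies the first condition, since $\tau$ is 1-Lipschitz. A displaced holder with $t_2<t$ is declared paid through $t_2$ and stops being exposed. This costs $O(s_t)$ per unit, which we charge to the taker. Each end takes slack at most once, so the total is $O(\Gamma)$. The groups are not reclassified.

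Now every exposed end holds slack within $s_{t_1}$ of the location of its run.

\medskip\emph{(c) Reserves.}
Consider an anchored group with pivot $z$ at level $t$. We find protected slack $U$ of mass $\kappa/4$ such that $U$ and its exposed holders lie within $0.11s_t$ of $z$, and
\begin{equation}\label{res}
\text{each exposed holder has $t_2\le t-2$, or passes from its run directly into this group's packet.}
\end{equation}

Suppose that the pivot piece or packet contains an end with $\tau\le s_{t-4}$. This always holds for a negative group. Slack of mass above $4\kappa$ lies within $s_{t-4}$ of that end. Less than $\kappa/2$ of it was matched to ends paid at level $t$ when the group was classified. Any other exposed holder with $t_2\ge t-1$ is light at one of the levels $t-1,t,t+1$, because a later start of its run would have made it paid. By (G3), these holders account for less than $3\kappa$. Take $U$ from the protected half of the rest.

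Otherwise, the packet contains unpaid matched ends of mass above $\kappa/2$. They have no later plain run. Take $U$ from the protected half of their slack.

Scan the anchored groups by increasing level. Make $z$ a \emph{hub} of level $t$, with \emph{reserve} $U_z=U$, unless an earlier hub is within $s_t/2$. In that case assign the group to such a hub; otherwise assign it to $z$. The balls $B_z=B(z,s_t/4)$ of the hubs are disjoint. A run that is not plain inherits the hub of the group from which it starts.

At each level, a hub has at most one negative group, one heavy group and one such run. This follows from (G2). In particular, a later heavy group with the same hub ends the earlier run.

\medskip\emph{(d) Trails and tolls.}
The \emph{exits} of a plain run are its bridges and its final link to a heavy group or packet. Root the forest of fractional bridges. A group outside the plain runs \emph{owns} its trunk, its link to the next level, and the bridge to its parent unless that bridge is an exit. An arc owned by a level-$t$ group, or exiting from one, has \emph{weight} $s_t$.

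Arcs owned by funded groups are \emph{paid}. So are the links from the supplies of $y$, with weight $s_1$. The other owned arcs are \emph{unpaid} and belong to their owner's hub. A hub has at most nine unpaid arcs of each weight. Every other fractional arc is a root arc, an exit, or a zero-length link inside a plain run.

Let $f$ be the flow before sampling, let $\hat f$ be the sample, and let $\tilde f$ be an independent sample. The difference $(\tilde f-\hat f)/\delta$ is a circulation with values in $\{0,\pm1\}$. At every vertex except the root, pair its entering and leaving arcs uniformly at random. This splits it into arc-disjoint cycles and \emph{trails} from the root to the root. The first and last supply vertices of a trail are its start $x$ and finish $x'$. Then
\begin{equation}\label{sym}
y-y'=\delta\,\E\Big[\sum_{\text{trails}}(\one_x-\one_{x'})\ \Big|\ \hat f\Big].
\end{equation}

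A maximum-entropy probability is proportional to a product of arc weights. Exchanging the two samples along a trail therefore preserves their joint probability. It also preserves the number of pairings. Hence, \emph{given the unoriented trails and cycles, the orientations of the trails are independent and uniform}. All choices in (d)--(f) are made for both orientations of each trail, without looking at which one occurs.

Whenever an oriented trail leaves a plain run through an exit at level $t$, it draws an end in proportion to mass. For a bridge, it draws among the ends of the run whose last alive level is $t$. For the final link, it draws among the survivors. If the end is exposed in this run, the crossing is a \emph{stop} at that end's slack, with weight $s_{t_1}$. Otherwise the end is paid at level $t$, and the crossing counts as a paid arc.

The \emph{mass} of a type of event is $\delta$ times its expected number of occurrences on the actual oriented trails, given $\hat f$. Forward crossings of an arc $a$ have mass at most $f_a$. Cycle cancelling preserved the total bridge flow at each group. So for every $\hat f$,
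\begin{equation}\label{load}
\text{the stops at an exposed end $e$ have mass at most $\omega_e$.}
\end{equation}

The \emph{toll} of part of a trail is the total weight of its paid arcs and stops. An arc lies on a trail with probability at most $\min\{1,2f_a/\delta\}$. By (a) and (b), $\delta$ times the expected total toll, over both orientations, is $O(\Gamma)$.

\medskip\emph{(e) Truncation.}
Walk along an oriented trail. At a stop whose slack is in no reserve, truncate the trail. At a stop in a reserve $U_z$ of level $t$, begin a \emph{visit} and look ahead until the first of three events, with priority in this order:
\begin{itemize}
\item the toll after that stop reaches $s_{t-2}$ (the visit is \emph{leaky});
\item the trail finishes, or meets a stop outside $U_z$ (the visit is \emph{closed});
\item the trail takes the trunk of the group that created $z$ (the visit is \emph{exceptional}).
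\end{itemize}
Truncate at the first stop of the visit, unless the visit is leaky and a fair coin says to continue. In that case resume the walk at the crossing that ended the visit.

We claim that, before it ends, a visit stays within $s_t/5$ of $z$ and meets no unpaid arc. By \eqref{res} and (G1), each stop in $U_z$ leads to the packet or to a vertex of level below $t$. After this step and a possible backward crossing of an exit, the trail is within $s_t/8$ of $z$. Each later paid arc, with the backward exit that may follow it, moves the trail by at most 4000 times its weight. These moves total less than $4s_{t-1}$ and stay below level $t$ outside plain runs. An unpaid arc met in this region, other than the trunk, would be owned at a level below $t$. Its hub would be an earlier hub within $s_t/2$ of $z$, which is impossible. This proves the claim.

Define the \emph{budget} of an initial part of the truncated trail as its toll plus the weights of its unpaid arcs. Outside the visits that are passed over, the following hold:
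\begin{equation}\label{bud}
\begin{gathered}
\text{the distance from the start is $O(\text{budget})$;}\\
\text{on reaching a group or packet of level $t$ outside the plain runs, $s_t=O(\text{budget})$.}
\end{gathered}
\end{equation}
Indeed, each paid or unpaid arc has length $O(\text{weight})$, and its endpoints have scale $O(\text{weight})$. Plain runs have length zero. A backward exit has the scale of the arc before it. A visit that is passed over moves the trail by $O(s_t)$ and has toll at least $s_{t-2}$.

\medskip\emph{(f) Targets.}
We give each oriented trail a \emph{target}. Its default target is the slack at which it was truncated, or its finish if it was not truncated. The cost is the distance from its start $x$. Alternatively it may choose a hub $z$ of level $t$, at cost $D(x,z)+s_t$. Each hub accepts at most $H$ oriented trails. Choose an assignment of least cost.

For a large enough absolute constant $H$, this cost is $O(\text{total toll})$. By assignment duality, it suffices to take any hub fees $\pi_z\ge0$ and find choices whose costs and fees total $O(\text{total toll})+H\sum_z\pi_z$.

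Send each truncated trail to the hub of its first unpaid arc whose weight exceeds that hub's fee. If there is no such arc, use the default. By \eqref{bud}, cost plus fee is at most a constant times the budget before that arc, or the whole budget in the default case. Every unpaid arc in these budgets has weight at most the fee of its hub. Each arc lies on at most two oriented trails, and the weights are geometric. These arcs therefore contribute $O(\sum_z\pi_z)$, as required.

The constant $H$ does not depend on $\delta$. We now fix $\delta$ so that $(H+1)\delta\le\kappa/8$.

\medskip\emph{(g) Routing.}
Consider a trail with endpoints $x,x'$. Let its two orientations have targets $o,o'$ and total cost $b$. If $D(x,x')\le100b$, \emph{follow} the trail by routing $\one_x-\one_{x'}$ directly. This includes every trail for which a finish is used as the default target. Otherwise route $\one_x-\one_o$ and $\one_{o'}-\one_{x'}$, which leaves the residual $\one_o-\one_{o'}$.

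These routes form two lists of pairs, and each list has independent signs. By \eqref{sym}, Lemma~\ref{lem:signs} and the convexity of $\R$,
\[
y-\sigma-y'=\partial F+\rho,\qquad\E\R(F)=O(\Gamma),
\]
where $F$ and $\rho$ depend on $\hat f$. The vector $\rho$ consists of the demands at the targets $o$, minus the supplies at the targets $o'$, minus $\sigma$. By \eqref{load}, each demand at a stop is covered by the slack of that stop. Only the demands at hubs remain, and each has mass at most $H\delta$.

We find enough unused supply in each ball $B_z$. By \eqref{load}, visits to $U_z$ have mass at most $\kappa/4$. Truncations in leaky visits have mass at most $\kappa/8$, because of the coins. Exceptional visits have mass at most $\delta$, because they use one arc.

A demand placed on $U_z$ by a closed visit is offset by an equal supply in $B_z$. If the visit ends at another stop, the trail does not use that stop. So \eqref{load} leaves the corresponding slack unused, and it lies within $s_{t-2}$ of the trail. If the visit ends at the finish $x'$, then $100b<D(x,x')\le b+s_t/2$. So the supply at $o'$ lies within $s_t/100$ of $x'$.

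Thus $B_z$ contains unused supply of mass at least $\kappa/4-\kappa/8-\delta\ge H\delta$. Route the demand at $z$ to it along a shortest-path tree inside $B_z$. The balls are disjoint, so these routes form a flow $F'$ on a forest, with values at most 1. Each unit travels less than $s_t$, which was included in its assignment cost. Hence $\E\R(F')=O(\Gamma)$.

We have $y-\sigma-y'\le\partial(F+F')$. Also $y'\ge1/2$ on $X$, since $y\ge1/2$ and $1/2$ is a multiple of $\delta$. Lemma~\ref{lem:relay} now gives \eqref{goal}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:half}}]
By Lemma~\ref{lem:filter}, we may assume that $y$ is already filtered. Then $Y\ge1$ on the kept points, since each has a pair matched in place.

A half-integral optimal plan gives each observation two members of $T$. These pairs form a partial matching $M$ of $D$-cost $O(W(S,y))$. Call a set $B$ of the laminar family \emph{crossed} if it separates a pair of $M$. By \eqref{ej}, the crossed sets have total weight $O(W(S,y))$. Call $u$ \emph{good} if every set counted in $r_u$ is crossed. Each set is counted in exactly one $r_u$, so $\sum_{u\text{ good}}r_u=O(W(S,y))$.

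We choose a good endpoint of each pair of $M$, with no two choices paired in $M^*$. On a cycle of $M\cup M^*$, including a doubled edge, every vertex is good, because a set separates only one pair of $M^*$. There we choose alternate vertices.

Every other component is a path that begins and ends with an $M^*$-edge. Write it from left to right. An uncrossed set counted by one of its vertices meets it in a proper prefix or a proper suffix. A prefix set and a suffix set are not nested, so they are disjoint. Choose the right endpoint of each $M$-edge lying in a suffix set, and the left endpoint of every other $M$-edge. A left endpoint can fail to be good only through a suffix set, and a right endpoint only through a prefix set. So all choices are good. The right choices form a final segment of the path, so no two choices are paired in $M^*$.

Let $\mu$ be the multiset of chosen endpoints. Then $W(S,\mu)\le2W(S,y)$. Send each chosen endpoint along its path to the center of its $M^*$-pair. These centers are distinct, and the paths are edge-disjoint in a forest. The resulting flow satisfies $\mu-Y\le\partial F$ and $\E\R(F)\le2\sum_{u\text{ good}}r_u$. Lemma~\ref{lem:relay} and the triangle inequality finish the proof.
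\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sample}}]
After shifting and scaling, the roundings are the vectors $\zeta\in\{0,1\}^N$ with prescribed divergence on the $N$ fractional arcs. The desired mean $\bar\zeta$ is in the relative interior of their convex hull. So the maximum-entropy law is $p_{\lambda^*}$, where $p_\lambda(\zeta)\propto e^{\langle\lambda,\zeta\rangle}$ and $\lambda^*$ minimizes the convex function
\[
\Phi(\lambda)=\log\sum_\zeta e^{\langle\lambda,\zeta-\bar\zeta\rangle}.
\]
Moreover, $\mathrm{KL}(p_{\lambda^*}\|p_\lambda)=\Phi(\lambda)-\Phi(\lambda^*)$.

Adding differences of vertex potentials to $\lambda$ leaves $\Phi$ unchanged. Let $\zeta^*$ be a most probable rounding. By flow duality, we may assume that $\lambda^*_a\ge0$ where $\zeta^*_a=1$, and $\lambda^*_a\le0$ elsewhere. For vectors with these signs,
\[
\Phi(\lambda)=\log\sum_\zeta e^{-\sum_a|\lambda_a||\zeta_a-\zeta_a^*|}+\sum_a|\lambda_a||\bar\zeta_a-\zeta_a^*|.
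\]
Clipping $\lambda^*$ to $[-R,R]^N$ thus increases $\Phi$ by at most $2^Ne^{-R}$. Take $R=N+10$.

The roundings correspond to orientations with prescribed in-degrees. Each orientation corresponds to the same number of perfect matchings between arcs and in-degree slots. Jerrum, Sinclair and Vigoda \cite{jsv} sample bipartite perfect matchings in proportion to any nonnegative product weights, in polynomial time and to any inverse-polynomial accuracy. We can therefore sample $p_\lambda$ and estimate $\nabla\Phi(\lambda)=\E_\lambda\zeta-\bar\zeta$ to that accuracy.

The gradient has norm at most $\sqrt N$. Projected gradient descent on the box hence finds, in polynomial time and with probability at least $0.99$, a vector with $\Phi(\lambda)-\Phi(\lambda^*)\le0.01$. Pinsker's inequality completes the proof.
\end{proof}

\end{document}
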